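# Limits of Conditional Resampling in High-dimensional Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual bootstrap targets the variance of an estimator over the labels, with the covariates held fixed. We study how well any procedure can estimate this conditional variance in a well-specified generalized linear model, when the sample size $n$ and the dimension $d$ grow with $n/d\to\alpha$. The answer depends on the likelihood. i) For $\ell_2$-regularized logistic regression on well-conditioned designs, a large $\alpha$ does not help: no procedure can guarantee a multiplicative error below order $\sqrt\alpha/\log\alpha$, while a constant guess achieves order $\sqrt\alpha$. ii) If mixtures of the likelihood are identifiable, as for Gaussian or Poisson labels, a coupled resampling scheme is consistent at every $\alpha$, on every design of bounded operator norm. For bounded predictors and $\alpha<1$, this condition is also necessary. iii) For logistic regression with each covariate repeated $\alpha$ times, the optimal limiting error is $e^{-\Theta(\alpha)}$.

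## 1 Introduction

Error bars for a fitted model are often computed by drawing new labels and refitting. Clarté et al. (2024) determined the exact high-dimensional behavior of this residual bootstrap, and of other resampling methods, for isotropic Gaussian covariates. They found it inconsistent for $\alpha<1$ and increasingly accurate as $\alpha$ grows. For ridge regression it estimates a variance of order $1/\alpha$ with an error of order $1/\alpha^2$, and their curves for logistic regression behave similarly. They also asked what structured data would change.

This leaves two questions. Can a better method repair the failure at small $\alpha$? Does the success at large $\alpha$ extend to other designs?

We answer both for the conditional variance. For a large class of likelihoods, the failure can be repaired without a model for the design. For logistic regression, the success cannot be extended by any method. We construct a nearly isotropic design and two priors on the signal that give *exactly the same distribution of the data*. The variance is $O(1/\alpha)$ under one prior and at least of order $1/\log^2\alpha$ under the other.

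## 2 Setting & motivation

The design $X\in\mathbb R^{n\times d}$, with rows $x_i$, is fixed. The labels are independent and take values in a closed set $\mathcal Y\subset\mathbb R$:

$$y_i\sim P_{z_i},\qquad z_i=x_i^\top\theta_\star .$$

The likelihood $(P_z)$ is known and $\theta_\star$ is not. We consider estimators

$$\hat\theta(y)=\arg\min_\theta\ \sum_{i=1}^n\ell(y_i,x_i^\top\theta)+r(\theta).\tag{1}$$

Here $r$ is $\lambda$-strongly convex, $\ell(y,\cdot)$ is convex, and $\ell(y,\cdot)-\ell(y',\cdot)$ is $K|y-y'|$-Lipschitz. This covers the square, Huber, Poisson, logistic and hinge losses, with ridge or elastic net penalties.

Adding the strong convexity inequalities for two label vectors gives $\lambda\|\hat\theta-\hat\theta'\|^2\le K\sum_i|y_i-y_i'|\,|x_i^\top(\hat\theta-\hat\theta')|$. With $\|X\|$ the operator norm, it follows that

$$\|\hat\theta(y)-\hat\theta(y')\|\le \frac{K\|X\|}{\lambda}\|y-y'\|.\tag{2}$$

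By *logistic regression* we mean $y=\pm1$, $P_z(y)=\sigma(yz)$ with $\sigma(t)=(1+e^{-t})^{-1}$, $\ell(y,z)=-\log\sigma(yz)$, and $r=\frac\lambda2\|\cdot\|^2$ for a fixed $\lambda>0$.

### 2.1 The target

The conditional variance is

$$V=\mathrm{Var}_{\mathcal D|X}(\hat\theta)=\frac1d\,\mathbb E\big\|\hat\theta(y)-\mathbb E\hat\theta(y)\big\|^2 .$$

An *estimate* $\hat V$ is any function of $X$, $y$ and independent randomness. A *label resampling method* is an estimate that draws $B$ label vectors given $y$, refits (1) on each, and combines the fits. Our lower bounds apply to all estimates.

### 2.2 The designs

For large $\alpha$, let $\mathcal X_\alpha$ be the set of designs with $n=\lfloor\alpha d\rfloor$ and

$$\max_i\|x_i\|\le2,\qquad \tfrac\alpha2I\preceq X^\top X\preceq2\alpha I .$$

We pair it with the signals $\Theta=\{\theta:\|\theta\|^2\le d\}$. This is the scaling of Clarté et al. Their design $x_i\sim\mathcal N(0,I/d)$ lies in $\mathcal X_\alpha$ with probability tending to one when $\alpha\ge12$.

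## 3 Contributions & related work

El Karoui and Purdom (2018) and Clarté et al. (2024) showed that particular resampling schemes fail in proportional dimension. Proposed remedies include the corrected schemes of the former, the resized bootstrap of Zhao and Candès (2022), and the diffusion bootstrap of Liang and Ma (2026). Analytic corrections exist for Gaussian designs (Sur and Candès, 2019; Bellec, 2025). To our knowledge, no earlier work determines when the conditional variance of (1) can be estimated on a general fixed design.

Our **main contributions** are:

- We determine the best multiplicative accuracy for logistic regression over $\mathcal X_\alpha$, up to a factor $\log\alpha$. We also prove inconsistency on Gaussian designs with $\alpha<1$, for the worst signal.
- We construct a label resampling method that is consistent for likelihoods with identifiable mixtures, and we prove a converse.
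- We determine the exponential order of the optimal error for logistic regression on replicated designs.

**Further related work.** Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026) study the limits of estimating regression functionals under random designs with unknown covariance. Here the design is known, and the error persists as $d\to\infty$. Yap (2026) studies obstructions to variance estimation with heterogeneous means. Barber (2020) exploits the confusion between random and deterministic labels in distribution-free inference. Proposition 4.2 uses that idea, and Theorem 4.1 makes it work in a parametric model with arbitrarily many observations per parameter.

Identifiability of mixtures, and its failure for binomials, are classical (Teicher, 1961). The closest precedent for Theorem 4.4(b) is the partial identification of average effects in fixed-effects logit models (Davezies et al., 2021). The duality between matching priors and polynomial approximation is standard (Lepski et al., 1999).

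Our method builds on the decomposition behind iterated jackknives (Efron and Stein, 1981; Bousquet and Houdré, 2019), on simulation–extrapolation (Cook and Stefanski, 1994), and on coupled noise (Oliveira et al., 2024). Data thinning (Dharamshi et al., 2025) splits observations exactly in special families. We need only an approximate splitting by a signed kernel.

## 4 Main technical results

All our lower bounds compare two priors $\Pi_0,\Pi_1$ on $\theta_\star$ that induce the same law of $y$. For such a pair, every estimate satisfies

$$\sup_{\theta_\star}\mathbb E|\hat V-V|\ge\tfrac12\big|\mathbb E_{\Pi_0}V-\mathbb E_{\Pi_1}V\big|.\tag{3}$$

We state the results here and prove them in the appendices.

### 4.1 Logistic regression

**Theorem 4.1 (Logistic regression at large $\alpha$).** *There are constants $\alpha_0,c,c',C>0$, depending only on $\lambda$, such that the following holds for every $\alpha\ge\alpha_0$.*

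*(a) For all large $d$ there are a design $X\in\mathcal X_\alpha$ and priors $\Pi_0,\Pi_1$ on $\Theta$ that induce the same law of $y$ and satisfy, as $d\to\infty$,*

$$\Pi_0\big(V\ge c/\log^2\alpha\big)\to1,\qquad \Pi_1\big(V\le C/\alpha\big)\to1 .$$

*(b) On these designs, with $\rho=c'\sqrt\alpha/\log\alpha$, every estimate satisfies*

$$\liminf_{d\to\infty}\sup_{\theta_\star\in\Theta}\mathbb P\Big(\frac{\hat V}{V}\notin[\rho^{-1},\rho]\Big)\ge\frac12,\qquad \liminf_{d\to\infty}\sup_{\theta_\star\in\Theta}\mathbb E|\hat V-V|\ge\frac{c'}{\log^2\alpha}.$$

*(c) For all $X\in\mathcal X_\alpha$ and $\theta_\star\in\Theta$, we have $c/\alpha\le V\le C$. Hence the constant $\hat V=\alpha^{-1/2}$ is always within a factor $O(\sqrt\alpha)$ of $V$.*

In the construction, some coordinates have one informative label and many almost deterministic ones. The informative label may be a fair coin or a nearly fixed sign. This alone does not give a lower bound, because as $d\to\infty$ rare flips of the other labels reveal which case holds. The main step is to cancel this information exactly, using a small prior mass on logits of size only $O(\log\alpha)$.

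When $n\le d$, no special design is needed.

**Proposition 4.2 (Over-parametrized logistic regression).** *Let $X$ have rank $n$ and smallest singular value $s_{\min}$. Every estimate satisfies*

$$\sup_{\theta_\star\in\Theta}\mathbb E|\hat V-V|\ge\frac{\tanh^2(s_{\min}/2)\,\|X\|_F^2}{8d\,(\lambda+\|X\|^2/4)^2}.$$

For the Gaussian design with $\alpha<1$, we have $s_{\min}\to1-\sqrt\alpha$, $\|X\|\to1+\sqrt\alpha$ and $\|X\|_F^2/d\to\alpha$. The bound therefore has a positive limit.

### 4.2 General likelihoods

Suppose the predictors $z_i$ lie in an interval $\mathcal Z\subset[-\infty,\infty]$. We assume that $z\mapsto P_z$ is injective and continuous in total variation. We also assume that $P_z(A)\to0$ for every bounded set $A$ as $z$ leaves all compact subsets of $\mathcal Z$. This last condition is empty when $\mathcal Z$ is compact.

The likelihood has *identifiable mixtures* if $\pi\mapsto\int P_z\,d\pi(z)$ is injective on probability measures on $\mathcal Z$. Examples include location families whose density has a nonvanishing Fourier transform, with $\mathcal Z=\mathbb R$. Another is the Poisson family of mean $e^z$, with $\mathcal Z=[-\infty,\infty)$.

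**Theorem 4.3 (When the conditional variance can be estimated).**

*(a) Suppose mixtures are identifiable. For all $\eta,\Lambda,\kappa>0$ there are constants $B,C$ and a label resampling method with $B$ refits such that*

$$\mathbb E|\hat V-V|\le\eta+Cn^{-1/4}.$$

*This holds for all $n,d,X,\theta_\star$ and all estimators (1) with $K\|X\|\sqrt{n/d}\le\lambda\Lambda$ and $\frac1n\sum_i\mathbb Ey_i^4\le\kappa$. Letting $\eta\to0$ slowly gives a uniformly consistent method.*

*(b) Suppose $\mathcal Z=[-R,R]$ and mixtures are not identifiable. Then there are $\gamma>0$ and a bounded Lipschitz function $g$ with the following property. For ridge regression on the labels $g(y_i)$ and any $X$ of rank $n$, every estimate satisfies*

$$\sup_{\theta_\star}\mathbb E|\hat V-V|\ge\frac{\gamma\,\|X\|_F^2}{d\,(\lambda+\|X\|^2)^2}.$$

*The supremum is over $\theta_\star$ in the row space of $X$ with all $z_i\in\mathcal Z$.*

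The method in (a) draws two slightly corrupted copies of the labels. It varies their coupling through a parameter $u$, while keeping both marginals fixed. At $u=1$ the copies would be almost independent given $\theta_\star$, but the sampling rule may have negative probabilities there. We sample at small $u$ and extrapolate. Fixing the marginals is what makes this extrapolation stable uniformly in $n$.

### 4.3 Replicated designs

For logistic regression, the same method is very accurate when covariates are repeated. Consistency still fails, even with arbitrarily small logits.

**Theorem 4.4 (Replicated logistic regression).** *Fix $R>0$. There are $\alpha_0,c,C>0$, depending only on $\lambda$ and $R$, such that the following holds for every integer $\alpha\ge\alpha_0$.*

*(a) Consider designs with $\|X\|^2\le2\alpha$ made of $d$ rows, each repeated $\alpha$ times. A label resampling method achieves*

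$$\limsup_{d\to\infty}\ \sup_{X,\theta_\star}\mathbb E|\hat V-V|\le e^{-c\alpha}.$$

*(b) If the repeated rows are the standard basis vectors, then for every $d$ and every estimate,*

$$\sup_{\|\theta_\star\|_\infty\le R}\mathbb E|\hat V-V|\ge e^{-C\alpha}.$$

## 5 Discussions and main findings

| Likelihood | Design | Optimal worst-case error as $d\to\infty$ |
|---|---|---|
| Identifiable mixtures | Bounded operator norm, any $\alpha$ | $0$ |
| Logistic | Gaussian, $\alpha<1$ | Positive |
| Logistic | $\mathcal X_\alpha$, large $\alpha$ | At least $c/\log^2\alpha$; a factor $\alpha^{1/2+o(1)}$ |
| Logistic | $\alpha$ replicates, large $\alpha$ | $e^{-\Theta(\alpha)}$ |

**Over-parametrization.** The condition $\alpha<1$ does not by itself prevent consistent resampling. Theorem 4.3 covers Poisson regression, and the elastic net under Gaussian noise, with no distributional assumption on the covariates. It does require the full likelihood, including the noise level.

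**Confidence bounds.** Take an upper confidence bound for $V$ with 95% coverage over $\Theta$, on the design of Theorem 4.1. Under $\Pi_1$ it must be at least $c/\log^2\alpha$ with probability $0.95-o(1)$, although $V\le C/\alpha$.

**Relation to the Gaussian theory.** Our lower bounds take the worst signal for a given design. They do not contradict Clarté et al., where $\theta_\star$ is independent of a Gaussian $X$. They show that bounds on the row norms, the spectrum and the signal strength cannot replace that assumption, whichever method is used.

## 6 Conclusion & Perspectives

Identifiability of mixtures makes the conditional variance estimable at every aspect ratio. For logistic regression over $\mathcal X_\alpha$, the data improve on a constant guess by at most a logarithmic factor in the worst case.

We have not closed this logarithmic gap. We also do not know whether the bound $e^{-c\alpha}$ holds on all of $\mathcal X_\alpha$ when the logits are bounded. Finally, our extrapolation weights are large, so a practical version of the method would need further work.

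## Appendix A. Derivation of the results for logistic regression

Constants in this appendix depend only on $\lambda$. We set $m=\lfloor\alpha\rfloor$ and take it large.

### A.1 Two priors on a block

A *block* has two coordinates, written $\theta=\sqrt2\,(s,t)$, and $3m+1$ rows:

| Row | Copies | Logit |
|---|---|---|
| $(0,1)/\sqrt2$ | $1$ | $t$ |
| $(1,1)/\sqrt2$ | $m$ | $s+t$ |
| $(1,-1)/\sqrt2$ | $m$ | $s-t$ |
| $(1,0)/(2\sqrt2)$ | $m$ | $s/2$ |

Its Gram matrix is $\mathrm{Diag}(9m/8,\ m+1/2)$. We fix the true value $s=8\log m$, and put $\varepsilon=m^{-8}$ and $w=e^t$. As a function of $w$, the probability of any label configuration is a constant multiple of one of

$$\psi_k(w)=\frac{w^k}{(1+w)(1+\varepsilon w)^m(1+\varepsilon/w)^m},\qquad -m\le k\le m+1 .$$

**Lemma A.1.** *There are priors $\pi_0,\pi_1$ on $\{|t|\le10\log m\}$ that induce the same law of the block's labels and satisfy*

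$$\pi_0(t=0)=1-O(m^{-3}),\qquad \pi_1(|t|=2\log m)=1-O(m^{-3}).$$

*Proof.* Let $\eta=m^{-2}$ and

$$\Phi_0(w)=\frac{1/2}{w-\eta}-\frac1{w-1}+\frac{1/2}{w-1/\eta}=\frac{(1-\eta)^2}{2\eta}\,\frac{1+w}{(w-\eta)(w-1)(w-1/\eta)} .$$

With $U_m$ the Chebyshev polynomial of the second kind, define

$$\Gamma(u)=\frac{m+1}{U_m\big(\frac{1-u}{1+u}\big)}=\frac{(1+u)^m}{\prod_{j=1}^m(1-u/u_j)},\qquad u_j=\tan^2\frac{j\pi}{2m+2}\in[m^{-2},m^2].$$

The product form gives $\Gamma(u)=1+O(m^{-3})$ for $0\le u\le m^{-6}$.

At a zero $x$ of $U_m$ we have $|U_m'(x)|=(m+1)/(1-x^2)$. For $x=\frac{1-u}{1+u}$ we have $1-x^2=4u/(1+u)^2$ and $|dx/du|=2/(1+u)^2$. Hence the residue of $\Gamma$ at $u_j$ is $\pm2u_j$.

Now set $\Phi(w)=\Phi_0(w)\Gamma(\varepsilon w)\Gamma(\varepsilon/w)$. It has $2m+3$ simple poles:

- the three central poles $\eta,1,1/\eta$;
- the large poles $u_j/\varepsilon\in[m^6,m^{10}]$;
- the small poles $\varepsilon/u_j\in[m^{-10},m^{-6}]$.

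Let $\nu$ be the signed measure whose mass at each pole is the residue of $\Phi$ there. The product $\psi_k\Phi$ is a constant times $w^{k+m}/\prod_l(w-w_l)$, where $w_l$ runs over these poles. Since $0\le k+m\le2m+1$, it is $O(w^{-2})$ at infinity, so its residues sum to zero. Thus $\int\psi_k\,d\nu=0$ for every $k$. Summing over label configurations shows that $\nu$ has total mass zero.

The central masses are $\frac12,-1,\frac12$, up to factors $1+O(m^{-3})$. At any other pole $w$, the mass has modulus $(2+o(1))\,|w\Phi_0(w)|$. This is $O(1/(\eta w))$ at a large pole and $O(w/\eta)$ at a small pole, hence $O(m^{-4})$ in both cases. The noncentral poles therefore carry total variation $O(m^{-3})$.

Take $\pi_0$ and $\pi_1$ to be the normalized negative and positive parts of $\nu$, in the variable $t=\log w$. ∎

**Lemma A.2.** *Let $v(t)=\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2$ for one block. Then $\int v\,d\pi_0\ge c$ and $\int v\,d\pi_1\le C/m$.*

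*Proof.* Comparing the objective with its value at zero gives $\|\hat\theta\|^2\le Cm$ for all labels. Let $y_0$ be the label of the first row, and let $E$ be the event that the other $3m$ labels equal $+1$. For $|t|\le2\log m$,

$$\mathbb P(E^c)\le2m\cdot m^{-6}+m\cdot m^{-4}=O(m^{-3}).$$

If $|t|=2\log m$, a single configuration has probability $1-O(m^{-2})$, so $v(t)=O(1/m)$. The remaining atoms of $\pi_1$ contribute $O(m^{-2})$. This proves the second bound.

On $E$ with $y_0=1$, the stationarity equations give

$$2\lambda\hat s\ge\tfrac m2\sigma(-\hat s/2),\qquad 2\lambda\hat t+m\big[\sigma(\hat t-\hat s)-\sigma(-\hat t-\hat s)\big]=\sigma(-\hat t).$$

The first forces $\hat s\ge\frac32\log m$ for large $m$. In the second, the bracket has the sign of $\hat t$, so $0<\hat t\le1/(2\lambda)$. The term containing the bracket is then at most $me^{\hat t-\hat s}=O(m^{-1/2})$. Hence $2\lambda\hat t\ge\sigma(-1/(2\lambda))-o(1)$, and $\hat t$ is bounded below by a positive constant.

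By symmetry, $y_0=-1$ gives $-\hat t$. When $t=0$, the label $y_0$ is uniform and independent of $E$. Therefore $v(0)\ge2\hat t^{\,2}\,\mathbb P(E)\ge c$. ∎

### A.2 Proof of Theorem 4.1(a) and (b)

Place $b=\lfloor d/(328\log^2\alpha)\rfloor$ blocks on disjoint coordinates. Distribute the remaining rows as evenly as possible among the basis vectors of the remaining coordinates. For large $\alpha$ and $d$, each of these coordinates receives $m'\in[\alpha/2,2\alpha]$ rows. Thus $X\in\mathcal X_\alpha$.

Under $\Pi_a$, draw the $t$ of each block independently from $\pi_a$, and set the coordinates outside the blocks to zero. A block has squared norm at most $2(8^2+10^2)\log^2m=328\log^2m$, so $\theta_\star\in\Theta$. By Lemma A.1, the two priors induce the same law of $y$.

The objective separates over the blocks and the remaining coordinates. A remaining coordinate solves

$$\tfrac{m'}2\tanh(\hat\theta_j/2)+\lambda\hat\theta_j=S,$$

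where $S$ is a centered $\mathrm{Bin}(m',\frac12)$ variable. If $|S|\le m'/4$, then $|\hat\theta_j|\le6|S|/m'$. The complementary event has probability at most $2e^{-m'/8}$, and $|\hat\theta_j|\le m'/(2\lambda)$ always. So $\mathbb E\hat\theta_j^2\le C/\alpha$, and

$$V=\frac1d\sum_{j=1}^bv(t_j)+O(1/\alpha),$$

with a nonnegative remainder. Lemma A.2 and the law of large numbers give (a).

For (b), choose $c'$ so that $\rho^2C/\alpha<c/\log^2\alpha$. The events $\{\hat V\ge c/(\rho\log^2\alpha)\}$ and $\{\hat V\le\rho C/\alpha\}$ are then disjoint. One of them has probability at most $1/2$ under the common law of the data. Under the corresponding prior, $\hat V/V\notin[\rho^{-1},\rho]$ with probability at least $1/2-o(1)$. The bound on the absolute error follows from (3). ∎

### A.3 Proof of Theorem 4.1(c)

Write $b_i=(1+y_i)/2$, $p_i=\sigma(z_i)$, $v_i=\sigma'(z_i)$ and $A(z)=\log(1+e^z)$. The estimator solves $\nabla\Psi(\hat\theta)=X^\top b$, where

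$$\Psi(\theta)=\sum_iA(x_i^\top\theta)+\tfrac\lambda2\|\theta\|^2 .$$

Let $D_i$ be the change in $\hat\theta$ when $b_i$ goes from $0$ to $1$ with the other labels fixed. Then $D_i=H_i^{-1}x_i$, where $H_i$ is the average of $\nabla^2\Psi$ over the segment joining the two fits. With $\beta=\lambda+\|X\|^2/4$, we have $\lambda I\preceq H_i\preceq\beta I$. In particular $x_i^\top D_i\ge\|x_i\|^2/\beta$, so for any design

$$\|\mathbb ED_i\|\ge\|x_i\|/\beta.\tag{4}$$

**Lower bound.** We have $\mathbb E[(b_i-p_i)\hat\theta]=v_i\mathbb ED_i$. Bessel's inequality and (4) give

$$dV\ge\beta^{-2}\sum_iv_i\|x_i\|^2 .$$

On $\mathcal X_\alpha\times\Theta$ we have $\sum_i\|x_i\|^2\ge\alpha d/2$ and $\sum_i\|x_i\|^2z_i^2\le8\alpha d$. So the rows with $z_i^2\le32$ contribute at least $\alpha d/4$ to $\sum_i\|x_i\|^2$. Hence $V\ge\sigma'(6)\,\alpha/(4\beta^2)\ge c/\alpha$.

**Upper bound.** Define

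$$T=\sum_iv_i\,\mathbb E[x_i^\top D_i]=\mathbb E\big[(b-p)^\top X\hat\theta\big].$$

The Efron–Stein inequality gives $dV\le\sum_iv_i\mathbb E\|D_i\|^2\le T/\lambda$. It remains to show $T\le Cd$.

Let $\hat z=X\hat\theta$ and $H=\nabla^2\Psi(\hat\theta)$. Since $\|D_i\|\le2/\lambda$, every logit moves by at most $4/\lambda$ along the segment defining $H_i$. Since $|(\log\sigma')'|\le1$, we obtain $H_i\succeq e^{-4/\lambda}H$. Thus

$$x_i^\top D_i\le\min\big(4/\lambda,\ e^{4/\lambda}x_i^\top H^{-1}x_i\big),\qquad \sum_i\sigma'(\hat z_i)\,x_i^\top H^{-1}x_i\le d .$$

Let $L_i=A(\hat z_i)-A(z_i)-p_i(\hat z_i-z_i)\ge0$. Integrating $\sigma'(z_i+u)\ge v_ie^{-|u|}$ twice gives $L_i\ge v_i(|\hat z_i-z_i|-1)$. Comparing the objective at $\hat\theta$ and $\theta_\star$ gives $\mathbb E\sum_iL_i\le T+\lambda d/2$.

Set $U=1+8/\lambda$. If $|\hat z_i-z_i|\le U$, then $v_i\le e^U\sigma'(\hat z_i)$. Otherwise $v_i\le\lambda L_i/8$. Summing over both cases,

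$$T\le e^{U+4/\lambda}d+\tfrac12\,\mathbb E\sum_iL_i\le e^{U+4/\lambda}d+\tfrac12T+\tfrac14\lambda d .$$

Since $T$ is finite, $T\le Cd$. ∎

### A.4 Proof of Proposition 4.2

Under $\Pi_0$, take $\theta_\star=0$. Under $\Pi_1$, take $\theta_\star=s_{\min}X^+\xi$, where $X^+$ is the pseudoinverse and $\xi$ is uniform on $\{\pm1\}^n$. Then $\|\theta_\star\|^2\le n\le d$, and $y$ is uniform under both priors.

Expand $\hat\theta(y)=\sum_Sf_S\prod_{i\in S}y_i$. Under $\Pi_1$ we have $\mathbb E[y_i\mid\xi]=\tau\xi_i$, with $\tau=\tanh(s_{\min}/2)$. Therefore

$$d\,(\mathbb E_{\Pi_0}V-\mathbb E_{\Pi_1}V)=\sum_{S\ne\emptyset}\tau^{2|S|}\|f_S\|^2\ge\tau^2\sum_i\|f_{\{i\}}\|^2 .$$

Under uniform labels $f_{\{i\}}=\frac12\mathbb ED_i$. The claim follows from (4) and (3). ∎

## Appendix B. Derivation of the results for general likelihoods

### B.1 The resampling method

Let $(P_z)$ be any family of laws. Let $\varphi$ map an observation to an alphabet $\mathcal A$ of size $M$. Write $q_z$ for the law of $\varphi(y)$ under $P_z$, and put $C_z=\mathrm{Diag}(q_z)-q_zq_z^\top$. We denote Hamming distance by $d_H$.

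**Proposition B.1.** *Let $0<\varepsilon<1$. Suppose that a bounded measurable matrix-valued function $h$ satisfies*

$$\sup_z\|\mathbb E_zh(y)-C_z\|_F\le\frac{\varepsilon^2}{2M}.$$

*Let $y_i\sim P_{z_i}$, $i\le N$, be independent. Let $f:\mathcal A^N\to\mathbb R^d$ satisfy $\|f(a)-f(a')\|^2\le d_H(a,a')/N$. Then $\mathbb E\|f(\varphi(y))-\mathbb Ef(\varphi(y))\|^2$ can be estimated from $B$ evaluations of $f$, with mean absolute error at most $4\sqrt\varepsilon+CN^{-1/4}$. The constants $B,C$ depend only on $\varepsilon$, $M$ and $h$.*

*Proof.* Subtracting the value of $f$ at a fixed point, we may assume $\|f\|\le1$. The matrices $C_z$ have zero row and column sums. Projecting $h$ orthogonally onto that subspace does not increase its error, so we assume the same of $h$.

**Coupled labels.** Let $k_y=(1-\varepsilon)e_{\varphi(y)}+\frac\varepsilon M\mathbf 1$, and define

$$K_u(y)=k_yk_y^\top-u(1-\varepsilon)^2h(y).$$

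The entries of $k_yk_y^\top$ are at least $(\varepsilon/M)^2$. So there is $u_0\in(0,\frac12]$ such that $K_u(y)$ is a probability distribution on $\mathcal A^2$ for all $y$ and all $u\in[0,u_0]$.

For such $u$, draw $(a_i,a_i')\sim K_u(y_i)$ independently over $i$, and set $F_u=\langle f(a),f(a')\rangle$. Without conditioning on $y$, the pairs are still independent. The $i$th pair has law

$$Q_i(u)=\tilde q_i\tilde q_i^\top+(1-\varepsilon)^2\big[(1-u)C_{z_i}-uE_i\big],$$

where $\tilde q_i=(1-\varepsilon)q_{z_i}+\frac\varepsilon M\mathbf 1$ and $E_i=\mathbb E_{z_i}h-C_{z_i}$. Hence $\mathbb EF_u=G(u)$ for the polynomial

$$G(u)=\sum_{a,a'}\langle f(a),f(a')\rangle\prod_iQ_i(u)_{a_ia_i'} .$$

**A bound for complex $u$.** Let $W_i=\mathrm{Diag}(\tilde q_i)$. Then

$$W_i^{-1/2}Q_i(u)W_i^{-1/2}=J_i+R_i(u),$$

where $J_i$ is the orthogonal projection onto $\sqrt{\tilde q_i}$. The zero row and column sums give $J_iR_i=R_iJ_i=0$.

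We have $0\preceq C_{z_i}\preceq W_i/(1-\varepsilon)$ and $W_i\succeq(\varepsilon/M)I$. Therefore

$$\|R_i(u)\|\le(1-\varepsilon)|1-u|+\tfrac\varepsilon2|u| .$$

This is at most $1$ on the disc $|1-u|\le1$, so $\bigotimes_i(J_i+R_i(u))$ has norm at most $1$ there. Now $G(u)$ is the quadratic form of this tensor product at the vector $f(a)\prod_i\sqrt{\tilde q_i(a_i)}$, summed over the $d$ components of $f$. That vector has norm at most $1$. Consequently

$$|G(u)|\le1\qquad\text{for }|1-u|\le1.\tag{5}$$

Let $\mu=\mathbb Ef(\varphi(y))$, and let $\tilde\mu$ be the mean of $f$ under $\bigotimes_i\tilde q_i$. The quadratic form of $\bigotimes_iJ_i$ equals $\|\tilde\mu\|^2$. The other terms of the tensor product act on mutually orthogonal subspaces, and at $u=1$ each has norm at most $\varepsilon/2$. Also $\|\mu-\tilde\mu\|\le\sqrt\varepsilon$, since the corruption changes at most $\varepsilon N$ symbols on average. Thus

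$$\big|G(1)-\|\mu\|^2\big|\le\varepsilon/2+2\sqrt\varepsilon.\tag{6}$$

**Extrapolation.** Choose distinct $\zeta_1,\dots,\zeta_L\in[1-u_0,1-u_0/2]$, with $(1-u_0/2)^L\le\varepsilon$. Set

$$\mathcal B(\zeta)=\prod_j\frac{\zeta_j-\zeta}{1-\zeta_j\zeta},\qquad c_j=-\frac{\mathcal B(0)}{\zeta_j\mathcal B'(\zeta_j)} .$$

Integrate $G(1-\zeta)\mathcal B(0)/(\zeta\mathcal B(\zeta))$ around the unit circle, where $|\mathcal B|=1$. The residue theorem and (5) give

$$\Big|G(1)-\sum_jc_jG(1-\zeta_j)\Big|\le\mathcal B(0)\le\varepsilon.\tag{7}$$

Our estimate is

$$\|f(\varphi(y))\|^2-\sum_{j=1}^Lc_jF_{1-\zeta_j}.$$

It uses $2L+2$ evaluations. By (6) and (7), its bias is at most $4\sqrt\varepsilon$.

**Concentration.** Each of $F_u$ and $\|f(\varphi(y))\|^2$ is a function $F$ of $N$ independent variables, and changing $k$ of them changes $F$ by at most $2\sqrt{k/N}$.

Let $\delta$ be the Hamming distance to the set where $F$ is at most its median. The Efron–Stein inequality gives $\mathrm{Var}\,\delta\le N/4$. Since $\mathbb P(\delta=0)\ge1/2$, it follows that $\mathbb E\delta\le\sqrt N$. Hence $\mathbb E(F-\mathrm{med}\,F)_+\le2N^{-1/4}$.

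The same holds for $-F$, so $\mathbb E|F-\mathbb EF|\le8N^{-1/4}$. The proposition follows with $C=8(1+\sum_j|c_j|)$. ∎

### B.2 Proof of Theorem 4.3

Let $\mathcal S_0$ be the space of functions $z\mapsto\mathbb E_zg(y)$, with $g$ Lipschitz and compactly supported. By our assumptions, it is contained in the space $C_0(\mathcal Z)$ of continuous functions vanishing at infinity. Let $\mathcal S$ be its uniform closure.

A finite signed measure $\nu$ annihilates $\mathcal S$ exactly when $\int P_z\,d\nu=0$. Such a $\nu$ has total mass zero, so if $\nu\ne0$ its normalized positive and negative parts give the same mixture. By the Hahn–Banach and Riesz theorems,

$$\text{mixtures are identifiable}\iff\mathcal S=C_0(\mathcal Z).\tag{8}$$

**Part (a).** By (2), the map $f=\hat\theta/\sqrt d$ is $(\Lambda/\sqrt n)$-Lipschitz. In particular $\sqrt V\le\Lambda\kappa^{1/4}$.

Fix $a_0\in\mathcal Y$, $T\ge|a_0|$ and $\tau>0$. Choose a finite set $\mathcal A\subset\mathcal Y$ and a measurable map $\varphi:\mathcal Y\to\mathcal A$ such that $|\varphi(y)-y|\le\tau$ for $|y|\le T$, and $\varphi(y)=a_0$ otherwise. Then

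$$\mathbb E\|f(y)-f(\varphi(y))\|^2\le\Lambda^2(\tau^2+4\kappa/T^2).$$

For small $\tau$ and large $T$, the variance of $f(\varphi(y))$ is therefore within $\eta/2$ of $V$.

For $a\ne a_0$ the set $\varphi^{-1}(a)$ is bounded, so $z\mapsto q_z(a)$ belongs to $C_0(\mathcal Z)$. The same then holds for $1-q_z(a_0)$ and for every entry of $C_z$. By (8), a function $h$ as in Proposition B.1 exists for every $\varepsilon$.

Apply that proposition to $f/\Lambda'$ on $\mathcal A^n$, where $\Lambda'=\Lambda(1+\mathrm{diam}\,\mathcal A)$. Choosing $4\Lambda'^2\sqrt\varepsilon\le\eta/2$ proves (a).

**Part (b).** Here $\mathcal Z$ is compact. The space $\mathcal S$ separates points, because $z\mapsto P_z$ is injective. It contains the constants, because its annihilators have total mass zero.

Suppose the square of every element of $\mathcal S_0$ belonged to $\mathcal S$. By polarization and passage to limits, $\mathcal S$ would be an algebra. The Stone–Weierstrass theorem would give $\mathcal S=C(\mathcal Z)$, contradicting (8).

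So $(\mathbb E_zg)^2\notin\mathcal S$ for some compactly supported Lipschitz $g$. Since $\mathbb E_zg^2\in\mathcal S$, the function $z\mapsto\mathrm{Var}_z\,g$ is not in $\mathcal S$. By Hahn–Banach, there are $\pi_0,\pi_1$ with the same mixture and

$$2\gamma:=\int\mathrm{Var}_z\,g\ d(\pi_0-\pi_1)>0 .$$

Draw the $z_i$ independently from $\pi_a$, and set $\theta_\star=X^+z$. The two resulting priors induce the same law of $y$. For ridge regression on $g(y)$,

$$V=\frac1d\sum_i\big\|(X^\top X+\lambda I)^{-1}x_i\big\|^2\,\mathrm{Var}_{z_i}g .$$

The squared norms sum to at least $\|X\|_F^2/(\lambda+\|X\|^2)^2$, and (3) concludes. ∎

## Appendix C. Derivation of the results for replicated designs

Let $m=\alpha$, and let $\mathcal P_k$ denote the polynomials of degree at most $k$. The estimator depends only on the counts $N_j\sim\mathrm{Bin}(m,p_j)$ of positive labels. The functions $p\mapsto\mathbb E_ph(N)$ are exactly the elements of $\mathcal P_m$.

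### C.1 Proof of Theorem 4.4(a)

Changing $k$ counts changes at most $mk$ labels. By (2) with $K=1/2$, the map $\lambda\hat\theta/(m\sqrt{2d})$ satisfies the Hamming condition of Proposition B.1 on $\{0,\dots,m\}^d$.

We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by $A$ inside the ellipse $|p|+|1-p|=(\varrho+\varrho^{-1})/2$, its uniform distance from $\mathcal P_m$ on $[0,1]$ is at most $2A\varrho^{-m}/(\varrho-1)$.

The binomial probabilities satisfy $|q_p(a)|\le(|p|+|1-p|)^m$ for complex $p$. Taking $\varrho=\sqrt3$, every entry of $C_p$ lies within $3\,(4/(3\sqrt3))^m$ of $\mathcal P_m$. Proposition B.1 therefore applies with $M=m+1$ and

$$\varepsilon^2=6(m+1)^2\big(4/(3\sqrt3)\big)^m .$$

The limiting error is at most $8m^2\lambda^{-2}\sqrt\varepsilon\le e^{-cm}$ for large $m$. ∎

### C.2 Proof of Theorem 4.4(b)

Here $\hat\theta_j=f(N_j)$, where

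$$f(N)=F^{-1}(N-m/2),\qquad F(\theta)=\tfrac m2\tanh(\theta/2)+\lambda\theta .$$

**Lemma C.1.** *There is $\beta\in(\frac12,1)$ such that, for large $m$ and some $l=\beta m+O(1)$, the uniform distance from $f$ to $\mathcal P_{l-1}$ on $\{0,\dots,m\}$ is at least $e^{-Cm}$.*

*Proof.* Choose $\beta$ with $\sin\big(\pi\lambda\log\frac{1+\beta}{1-\beta}\big)\ne0$. Let $\kappa_0<\dots<\kappa_l$ be the values of $N-m/2$ with $0<|N-m/2|\le\beta m/2$. The polynomial $\omega(\kappa)=\prod_j(\kappa-\kappa_j)$ is even. We bound from below the divided difference

$$D=\sum_j\frac{F^{-1}(\kappa_j)}{\omega'(\kappa_j)} .$$

In the strip $|\mathrm{Im}\,\theta|<\pi$, the sign of $\mathrm{Im}\,F(\theta)$ is that of $\mathrm{Im}\,\theta$. So the poles of $\theta F'(\theta)/\omega(F(\theta))$ in the strip are real, and their residues sum to $D$. The singularities at $\pm i\pi$ are removable, and the integrand is $O(|\theta|^{-l})$ at infinity.

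On the upper boundary, $F(x+i\pi)=g(x)+i\pi\lambda$, where $g(x)=\frac m2\coth(x/2)+\lambda x$. Conjugation, the oddness of $g$ and the evenness of $\omega$ give

$$D=-\frac2\pi\,\mathrm{Im}\int_0^\infty\frac{(x+i\pi)\,g'(x)}{\omega(g(x)+i\pi\lambda)}\,dx=-\frac2\pi\,\mathrm{Im}\int_{m/2}^\infty\frac{J(s)}{\omega(s+i\pi\lambda)}\,ds .$$

Here $J(s)\le s/\lambda$ is the length of $\{x>0:g(x)\le s\}$. The second equality follows by integration by parts and Fubini's theorem. The boundary terms vanish, because $g\to\infty$ at $0$ and $g(x)\ge\lambda x$.

Write $s=vm/2$. The argument of $\omega(s+i\pi\lambda)$ is $\sum_j\arctan\frac{\pi\lambda}{s-\kappa_j}$. It converges to $\pi\lambda\log\frac{v+\beta}{v-\beta}$, uniformly for $v\in[1,2]$. So there is $\gamma\in(0,\frac13)$ such that, for large $m$, its sine has constant sign and modulus at least $c$ on $[1,1+3\gamma]$.

Let $\Omega\le(2m)^{l+1}$ be the value of $|\omega(s+i\pi\lambda)|$ at $v_1=1+2\gamma$. For large $m$ we have $J\ge1$ when $v\ge1+\gamma$. The range $1\le v\le1+3\gamma$ therefore contributes at least $c/\Omega$ in modulus.

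For $v\ge v_1$, each factor of $|\omega|$ is at least $1+(v-v_1)/6$ times its value at $v_1$. The range $v\ge1+3\gamma$ therefore contributes at most

$$\frac{Cm^2}{\Omega}\int_{1+3\gamma}^\infty v\,\Big(1+\frac{v-v_1}6\Big)^{-l-1}dv=o(1/\Omega).$$

Thus $|D|\ge c\,(2m)^{-l-1}$.

The divided difference annihilates $\mathcal P_{l-1}$. Its nodes are at least one apart, so $\sum_j|\omega'(\kappa_j)|^{-1}\le2^l/l!$. The required distance is at least $|D|\,l!/2^l\ge e^{-Cm}$. ∎

Let $u(p)=\mathbb E_pf(N)$. Let $\delta$ be the uniform distance from $u^2$ to $\mathcal P_m$ on $I=[\sigma(-R),\sigma(R)]$. The variance of one coordinate is $\mathbb E_pf^2-u(p)^2$, and its first term lies in $\mathcal P_m$.

By Hahn–Banach, there are two priors on $I$ with the same first $m$ moments whose average variances differ by $2\delta$. Using them independently on the coordinates, (3) gives the lower bound $\delta$. It remains to prove $\delta\ge e^{-Cm}$, and we may assume $\delta\le1$.

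With $\Delta$ the forward difference, Newton's formula gives

$$f(N)=\sum_j\binom Nj\Delta^jf(0),\qquad u(p)=\sum_j\binom mj\Delta^jf(0)\,p^j .$$

Truncate the first sum at $j<l$ and apply Lemma C.1. Since $\binom Nj\le\binom mj$, some coefficient of $u$ of degree at least $l$ has modulus at least $e^{-Cm}$. Cauchy's estimate then gives $\max_{|p|=\varrho}|u|^2\ge e^{-2Cm}\varrho^{2l}$ for $\varrho\ge1$.

By the Bernstein–Walsh inequality, a polynomial of degree $k$ bounded by $1$ on $I$ is bounded by $(C_R\varrho)^k$ on $|p|=\varrho$. We apply this to the best approximation of $u^2$ and to the remainder. Since $|u|\le m/\lambda$ on $I$,

$$e^{-2Cm}\varrho^{2l}\le(1+m^2/\lambda^2)(C_R\varrho)^m+\delta\,(C_R\varrho)^{2m}.$$

Finally, $2l/m\to2\beta>1$. For a large constant $\varrho$, the first term on the right is thus less than half the left side. Hence $\delta\ge e^{-C'm}$. ∎
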